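# The Minimax Number of Misclassified Units in Large-dimensional Factor Models with Group Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of the $N$ units of a grouped factor model must be misclassified when $T$ periods are observed and the innovations have only four moments. The factors are strong, and a fixed, known number of balanced groups have loadings at mutual distances of order $d$. We assume $T\le N\le T^a$ and $T^{-1/2+1/a}\le d\le 1$, where $a$ is an arbitrarily large constant. Under the separable error model of He, Liu, Pan and Wang (2024), the minimax number of errors has order $N/(T^2d^4)$. Our main result concerns Gaussian factors and errors that are independent across units and are a common, unknown, well-conditioned linear transform of i.i.d. innovations. There the minimax number has order
$$\min\{N/(T^3d^4),\ d^{-2}\}.$$
Principal components attain the first term. Once $N$ exceeds $T^3d^2$, the minimax number stops growing, and it is attained by a new polynomial-time procedure that classifies each outlying unit by means of the other outliers. In a one-factor example, penalized principal components make order $N/(T^3d^4)$ errors for every tuning parameter.

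## 1. Introduction

Approximate factor models describe a large panel through a few common factors, which are usually estimated by principal component analysis (PCA); see Bai and Ng (2002) and Bai (2003). A recent literature lets the loadings be constant within unknown groups. Tu and Wang (2023) recover the groups by agglomerative hierarchical clustering (AHC) of the PCA loadings. He, Liu, Pan and Wang (2024), henceforth HLPW, start instead from a fusion-penalized PCA (PPCA). Their errors have the form $\mathbf P_1\mathbf S\mathbf P_2$, where $\mathbf S$ has independent entries with four moments.

HLPW prove exact recovery when the separation $d$ between groups dominates $\max\{\sqrt{N/T},N^{-1/2}\}$. He, Ma, Wang and Wang (2024) need the same condition for a robust initial estimator. With bounded loadings, it excludes every panel with $N\ge T$. Chen et al. (2026) treat matrix panels under exponential-type tails. This leaves two questions. How much separation do four moments really require? And how many errors are unavoidable when there is less?

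Optimal clustering errors are known for light-tailed mixtures (Ndaoud, 2022; Dreveton et al., 2024). For heavy tails, Dasgupta et al. (2005) and Chaudhuri and Rao (2008) exploit independent coordinates in a known basis. Jana et al. (2024) and Diakonikolas et al. (2023) impose tail or covariance bounds without independence. The HLPW errors lie between these cases, since their coordinates are independent in a basis hidden by $\mathbf P_1$. Zhu and Hunter (2015) fit mixtures of this kind, but we know of no minimax misclassification rate for them.

We make three contributions. All the counts below refer to balanced, comparably separated groups in the range of $(N,T,d)$ stated in the abstract.

First, under HLPW's assumptions, the term $\sqrt{N/T}$ can be replaced by $N^{1/4}T^{-1/2}$ and by nothing of smaller order. The minimax number of errors has order $N/(T^2d^4)$.

Second, with Gaussian factors, $\mathbf P_2=\mathbf I$ and i.i.d. innovations, the minimax number has order $\min\{N/(T^3d^4),d^{-2}\}$, with no logarithmic gap. For $N\le T^3d^2$, no robust method improves on the order attained by PCA. For larger $N$, the additional outliers carry enough information to classify one another. At fixed separation, uniform exact recovery is impossible once $N\gtrsim T^3$, yet only $O_p(1)$ units need be misclassified for any polynomial $N$.

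Third, in a one-factor example from the same class, no choice of the fusion penalty achieves this gain.

Several ingredients are borrowed. That a large observation is driven by a few large innovations is classical (Davis and Resnick, 1985). Our score combines random probing in the spirit of Hutchinson (1989) with clipping as in Catoni (2012). The lower bound uses Assouad's reduction and infinitesimal rotations of Haar measure, as in Chatterjee and Meckes (2008).

Section 2 describes the procedures, Section 3 states the results, and Section 4 concludes. The proofs are in the supplementary material at the end.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for a vector of ones, and $\iota_t$ for the $t$-th coordinate vector. The positive constants $c,C$ may change between lines and depend only on the constants $r,K,M,a$ introduced below.

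## 2. Methodology

### 2.1. Preliminary

We observe the $T\times N$ matrix
$$\mathbf X=\mathbf F\mathbf B^\top+\mathbf E,\qquad\text{with columns}\quad x_i=\mathbf Fb_i+e_i .$$
The loadings are deterministic and satisfy $b_i=\beta_{g_i}\in\mathbb R^r$, where $g_i\in\{1,\dots,K\}$. The numbers $r\ge1$ and $K\ge2$ are fixed and known, and $\|\beta_k-\beta_l\|\ge d$ for $k\ne l$. The loss of an estimator $\hat g$ is
$$\mathrm{Err}(\hat g)=\min_{\varpi}\#\{i:\varpi(\hat g_i)\ne g_i\},$$
where $\varpi$ ranges over permutations of the group names.

### 2.2. Clustering by PCA and PPCA

For $\lambda\ge0$, let
$$\mathbf D^{-1}=\frac1{1+\lambda}\mathbf I+\frac{\lambda}{1+\lambda}\frac{\mathbf 1\mathbf 1^\top}{N}.$$
The PPCA estimator of HLPW takes $\hat{\mathbf F}/\sqrt T$ to be the leading $r$ eigenvectors of $\mathbf X\mathbf D^{-1}\mathbf X^\top$, and sets $\hat{\mathbf B}=\mathbf D^{-1}\mathbf X^\top\hat{\mathbf F}/T$. The choice $\lambda=0$ gives PCA.

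We write $\hat g^{\rm PCA}$ for the $K$-means clustering of the PCA loadings. For fixed $r$ and $K$ it is computable in polynomial time (Inaba et al., 1994). AHC always means complete linkage in the $\ell_1$ distance, stopped at $K$ groups.

### 2.3. Refinement by probes

A *probe step* uses a labelled set of units $I'$ to label a disjoint set $I$. Let $L=\log N$ and $\psi(x)=\max\{-1,\min\{x,1\}\}$, and let $\theta>0$ be a small constant.

**Step 1.** From $I'$, compute the group proportions $\hat\pi_m$, the group means $\hat\mu_m$, and the pooled within-group covariance matrix $\hat\Sigma$. Put
$$\bar\mu=\sum_m\hat\pi_m\hat\mu_m,\qquad z_m=\hat\mu_m-\bar\mu,\qquad \langle x,y\rangle=x^\top\hat\Sigma^{-1}y,\qquad |x|=\langle x,x\rangle^{1/2}.$$
For $j\in I$, put $w_j=x_j-\bar\mu$ and $R_j=|w_j|$.

**Step 2.** For a target $i\in I$ and groups $k\ne l$, put
$$\xi=\sqrt T\,\frac{\hat\mu_l-\hat\mu_k}{|\hat\mu_l-\hat\mu_k|},\qquad y=x_i-\frac{\hat\mu_k+\hat\mu_l}2 .$$
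Every other unit $j\in I$ is a probe, with reading and weight
$$h_j=\frac{\langle\xi,w_j\rangle\langle y,w_j\rangle-\sum_m\hat\pi_m\langle\xi,z_m\rangle\langle y,z_m\rangle}{R_j^2},\qquad \omega_j=\min\{1,R_j/R_i\}^{3L}.$$

**Step 3.** Put $s=Td/R_i$, $u=\max_m|\langle y,z_m\rangle|/R_i$ and $\nu=(1+s)(1+u)$. Compute
$$W_{kl}=s\,\mathrm{sgn}\langle\xi,y\rangle+\mathbb 1\{s\le L\}\sum_{j\in I\setminus\{i\}}\omega_j\,\psi\!\left(\theta d\,h_j/\nu^2\right).$$
Assign $i$ to the group $k$ with $W_{kl}<0$ for all $l\ne k$. Since $W_{lk}=-W_{kl}$, there is at most one such group. If there is none, or if some quantity is undefined, assign $i$ arbitrarily.

To obtain $\hat g^{\rm probe}$, split the units at random into $a^2+1$ folds of nearly equal size, arranged in a cycle. Label one fold by $\hat g^{\rm PCA}$, computed from that fold alone. Pass the labels along the cycle by $a^2$ probe steps and keep those of the last fold. Repeat from every starting fold, and match group names across folds by nearest group means.

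The intuition is as follows. In the unknown basis of the innovations, an outlying $w_j$ is typically close to a multiple of one coordinate vector $\iota_t$, so $h_j$ is close to $\xi_ty_t$. The probes therefore sample the terms of the linear discriminant $\sum_t\xi_ty_t$. Clipping limits the few terms at which the target has its own large innovations. The subtraction in $h_j$ removes the effect of the probes' unknown memberships. The basis itself is never estimated.

## 3. Theoretical analysis

### 3.1. Assumptions

Fix a constant $M$ and an integer $a\ge5$.

**Assumption 1.** $\mathbf F^\top\mathbf F/T=\mathbf I_r$, and $\mathbf F$ is independent of $\mathbf E$.

**Assumption 2.** $\|b_i\|\le M$ for all $i$, and $\lambda_{\min}(\mathbf B^\top\mathbf B/N)\ge1/M$.

**Assumption 3.** $\mathbf E=\mathbf P_1\mathbf S\mathbf P_2$. The entries $\epsilon_{ti}$ of $\mathbf S$ are independent, with mean $0$, variance $1$ and $E\epsilon_{ti}^4\le M$. The unknown matrices $\mathbf P_1,\mathbf P_2$ are square and deterministic, with squared singular values in $[1/M,M]$.

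**Assumption 4.** $T\le N\le T^a$ and $T^{-1/2+1/a}\le d\le1$. Every group has at least $N/M$ members, and $\|\beta_k-\beta_l\|\le Md$ for all $k,l$.

**Assumption 5.** $\mathbf P_2=\mathbf I$, and the $\epsilon_{ti}$ are identically distributed. Moreover $\mathbf F=\mathbf G(\mathbf G^\top\mathbf G/T)^{-1/2}$, where $\mathrm{vec}(\mathbf G)$ is centred Gaussian with covariance eigenvalues in $[1/M,M]$.

Assumptions 1–3 are the parts of HLPW's conditions that our upper bounds need. HLPW also require $Ef_{tl}=0$, $Ef_{tl}^2=1$, $Ef_{tl}^4\le M$, and $E\|v^\top\mathbf F\|^2\le M$ for unit vectors $v$. All our lower-bound examples satisfy these conditions. Their requirement of distinct loading eigenvalues plays no role here.

Assumption 4 allows any fixed spanning configuration of centres. Together with Assumption 2, it allows $d\to0$ only when $r=1$. Assumption 5 covers stationary Gaussian factors whose spectral density is bounded above and below. It requires neither symmetry nor a density for the innovations, and no decay of $\mathbf P_1$ away from its diagonal.

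For the lower bounds we take $M\ge4r^2+2K+5$. We also suppose that there are centres with $\|\beta_1-\beta_2\|=d$ for which Assumptions 2 and 4 hold whenever all groups have at least $N/(2K)$ members. For $r=1$, take $\beta_k=1+(k-1)d$. For fixed $d$, any spanning configuration with minimum distance $d$ will do when $M$ is large.

Stochastic orders hold along every sequence of models satisfying the stated assumptions, and hence uniformly. Put
$$\Lambda=\frac{N}{T^3d^4},\qquad \mathcal R=\min\{\Lambda,d^{-2}\}.$$

### 3.2. The limit under general factors and errors

**Theorem 3.1.**

(a) *Under Assumptions 1–3, let $N,T\to\infty$ with $N^{1/4}T^{-1/2}+N^{-1/2}=o(d)$. Then AHC of the PCA loadings recovers all groups with probability tending to one.*

(b) *Under Assumptions 1–4, $\mathrm{Err}(\hat g^{\rm PCA})=O_p(T\Lambda)$.*

(c) *For all large $T$ and every estimator $\hat g$, some model satisfying Assumptions 1–4 has*
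$$P\{\mathrm{Err}(\hat g)\ge cT\Lambda\}\ge c\min\{1,T\Lambda\}.$$

Part (a) weakens the separation condition in Theorem 3.4 of HLPW, without penalization. Since $T\Lambda=N/(T^2d^4)$, part (c) shows that the new term $N^{1/4}T^{-1/2}$ is necessary in the range of Assumption 4.

The example in (c) has i.i.d. innovations and $\mathbf P_2=\mathbf I$, but its factors are aligned with a few randomly chosen innovation directions. Some restriction on the factors is therefore needed for any further improvement.

### 3.3. The minimax number with Gaussian factors

**Theorem 3.2.** *For all large $T$ and every estimator $\hat g$, some model satisfying Assumptions 1–5 has*
$$P\{\mathrm{Err}(\hat g)\ge c\mathcal R\}\ge c\min\{1,\mathcal R\}.$$
*This holds even if $\hat g$ is given $\mathbf F$, the centres and the innovation law, and even if the errors are symmetric and uncorrelated over both time and units.*

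**Theorem 3.3.** *Suppose that Assumptions 1–5 hold.*

(a) $\mathrm{Err}(\hat g^{\rm PCA})=O_p(\Lambda)$.

(b) *If $N\ge T^3d^2$ and $\theta$ is a sufficiently small constant depending only on $r,K,M,a$, then $\mathrm{Err}(\hat g^{\rm probe})=O_p(d^{-2})$.*

The inequality $N\ge T^3d^2$ is equivalent to $\Lambda\ge d^{-2}$. Using $\hat g^{\rm probe}$ when it holds and $\hat g^{\rm PCA}$ otherwise gives $O_p(\mathcal R)$ errors, so $\mathcal R$ is the minimax order. In particular, uniform exact recovery under Assumptions 1–5 is possible if and only if $N^{1/4}T^{-3/4}=o(d)$.

Both terms have simple interpretations. A single innovation must have size about $Td$ to move an estimated loading by $d$, and four moments permit about $\Lambda$ such innovations. Each probe supplies information of order $d^2$ about a target no larger than itself. A target thus needs about $d^{-2}$ larger outliers, and only the largest $d^{-2}$ outliers lack them.

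### 3.4. The limit of the fusion penalty

**Theorem 3.4.** *Let $r=1$ and $K=2$, let $(N,T,d)$ be as in Assumption 4, and suppose that $\Lambda\to\infty$. There are models satisfying Assumptions 1–5 in which the following holds with probability tending to one. Simultaneously for all $\lambda\ge0$, every partition obtained by cutting the PPCA loadings at a threshold misclassifies at least $c\Lambda$ units.*

In one dimension, both AHC and $K$-means produce threshold partitions. The theorem covers cross-validated $\lambda$, and even a $\lambda$ chosen with knowledge of the true groups. For $d=1$ and $N=T^5$, PPCA makes at least $cT^2$ errors in this example, whereas the probe refinement makes $O_p(1)$.

## 4. Conclusions and discussions

For balanced, comparably separated groups in polynomially large panels, we have found the order of the unavoidable classification error under HLPW's error model. With Gaussian factors and independent units driven by i.i.d. innovations, that order saturates at $d^{-2}$.

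Some questions remain open. We have not determined the rate for Gaussian factors when $\mathbf P_2$ is general, or when the distances between groups have different orders. The refinement uses $d$ and the constants of the class, so an adaptive version would be useful. Our results are asymptotic, and we have not studied finite-sample performance.

## Supplementary material

### A. Upper bounds for PCA

We use two published inequalities.

- Latała (2005): if $\mathbf S$ has independent centred entries with unit variances and fourth moments at most $M$, then $E\|\mathbf S\|\le C(\sqrt N+\sqrt T)$.
- Wedin (1972): adding $\mathbf E$ to a rank-$r$ matrix with smallest nonzero singular value $\sigma_r$ moves an orthonormal basis of its leading left singular space by at most $C\|\mathbf E\|/\sigma_r$, up to rotation.

We also need two consequences of Assumption 5. For every unit vector $v$ and $x>0$,
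$$P(\|\mathbf F^\top v\|>x)\le Ce^{-cx^2},\qquad\text{and}\qquad P\Big(\max_{\|\beta\|=1}\|\mathbf P_1^{-1}\mathbf F\beta\|_4^4\le CT\Big)\to1.\tag{A.1}$$
Indeed, $\lambda_{\min}(\mathbf G^\top\mathbf G/T)\ge c$ outside an event of probability $Ce^{-cT}$, and $\|\mathbf F^\top v\|\le\sqrt T$ always. It therefore suffices to check both statements for $\mathbf G$. They then follow from Gaussian concentration, because the $\ell_4$ norm of each column of $\mathbf P_1^{-1}\mathbf G$ is Lipschitz and has mean at most $CT^{1/4}$.

**Proof of Theorem 3.1(a).** The two inequalities give an orthogonal $\mathbf H$ with $\|\hat{\mathbf F}-\mathbf F\mathbf H\|=O_p(1+\sqrt{T/N})$. Since $\hat b_i=\hat{\mathbf F}^\top x_i/T$,
$$\|\hat b_i-\mathbf H^\top b_i\|\le\frac{\|\mathbf F^\top e_i\|}T+O_p\big(1+\sqrt{T/N}\big)\frac{\sqrt T+\|e_i\|}T,\tag{A.2}$$
where the $O_p$ factor does not depend on $i$.

Given $\mathbf F$, each entry of $\mathbf F^\top e_i$ is a linear form in $\mathbf S$, so $E\|\mathbf F^\top e_i\|^4\le CT^2$. Hence the first term of (A.2) is $O_p(N^{1/4}T^{-1/2})$, uniformly in $i$.

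The vector $\mathbf P_1^{-1}e_i$ has independent entries with bounded fourth moments. Its squared norm has mean and variance at most $CT$, so $\max_i\|e_i\|^2=O_p(T+\sqrt{NT})$.

The maximum of (A.2) is therefore $O_p(N^{1/4}T^{-1/2}+N^{-1/2})=o_p(d)$. With probability tending to one, all within-group distances are smaller than all between-group distances, and AHC is exact. ∎

**Proof of Theorems 3.1(b) and 3.3(a).** For $N\ge T$, (A.2) gives $\sum_i\|\hat b_i-\mathbf H^\top b_i\|^2=O_p(N/T)$. The optimal $K$-means cost has at most this order. Since the groups are balanced, each $\mathbf H^\top\beta_k$ is within $O_p(T^{-1/2})=o_p(d)$ of a fitted centre.

With probability tending to one, a unit is therefore misclassified only if $\|\hat b_i-\mathbf H^\top b_i\|\ge d/3$. By (A.2), for each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, with probability at least $1-\varepsilon$, every misclassified unit satisfies
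$$Y_i:=\|\mathbf F^\top e_i\|+\|e_i\|\ge Td/C_\varepsilon .$$
Since $EY_i^4\le CT^2$, Markov's inequality proves Theorem 3.1(b).

Under Assumption 5, let $\epsilon_i$ be column $i$ of $\mathbf S$. By (A.1), $Y_i/\|\epsilon_i\|$ has Gaussian tails given $\epsilon_i$. With constants now depending on $\varepsilon$,
$$P(Y_i\ge Td/C_\varepsilon)\le Ce^{-cTd^2}+\frac{C}{(Td)^4}E\big[\|\epsilon_i\|^4\mathbb 1\{\|\epsilon_i\|^2>2T\}\big].$$
The expectation is at most $4\,\mathrm{Var}\|\epsilon_i\|^2\le4MT$. The exponential term is negligible because $Td^2\ge T^{2/a}$. Summing over $i$ proves Theorem 3.3(a). ∎

### B. Lower bounds

Let $\mathrm{Sp}(A,p)$ be the law of $\sigma\zeta+A\chi$. Here $\zeta$ is standard normal, $\sigma^2=1-pA^2$, and $\chi$ is independent of $\zeta$, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. A nonzero $\chi$ is called a spike. If $p\le A^{-4}$ and $A$ is large, this law has variance $1$ and fourth moment at most $5$, and $\sigma\ge4/5$.

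We use the following prior on memberships. Fix a set $\mathcal U$ of $\lfloor N/(4K)\rfloor$ units and give them independent uniform labels in $\{1,2\}$. Give the other units fixed labels, with at least $N/(2K)$ in each group.

Rename the groups of $\hat g$ to agree as well as possible with the fixed labels. Any other naming makes at least $N/(4K)\ge|\mathcal U|$ errors on the fixed units. Hence $\mathrm{Err}(\hat g)$ is at least the number of errors that the renamed estimator makes on $\mathcal U$. A lower bound on a probability under a prior implies the same bound for some model in its support.

**Proof of Theorem 3.1(c).** Let $\mathbf P_2=\mathbf I$, and let $\mathbf P_1$ be the orthogonal matrix with entries
$$T^{-1/2}\{\cos(2\pi tt'/T)+\sin(2\pi tt'/T)\}.$$
Choose distinct indices $J_1,\dots,J_r$ uniformly at random, and independent random signs. Put
$$\mathbf F=\sqrt T\,\mathbf P_1(\pm\iota_{J_1},\dots,\pm\iota_{J_r})\mathbf O,$$
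where $\mathbf O$ is a fixed orthogonal matrix with $\mathbf O(\beta_2-\beta_1)=d\iota_1$. Then $Ef_t=0$, $Ef_tf_t^\top=\mathbf I$, $\|f_t\|^2\le2r$, and $E\|v^\top\mathbf F\|^2=r$ for unit $v$.

Take i.i.d. $\mathrm{Sp}(A,A^{-4})$ innovations with $A=d\sqrt T/2$, and condition on $\mathbf F$. After multiplication by $\mathbf P_1^\top$, the first two group means differ by $\pm2A\iota_{J_1}$.

Call a unit of $\mathcal U$ ambiguous if it has a spike in row $J_1$ pointing towards the other mean. This has probability $A^{-4}/2$ whatever its label, and the spike moves the unit to the midpoint of the two means. Given the set of ambiguous units, their labels are therefore uniform and independent of the data.

The number of ambiguous units is binomial with mean of order $T\Lambda$. It is at least $\max\{1,cT\Lambda\}$ with probability at least $c\min\{1,T\Lambda\}$. With conditional probability at least $1/2$, at least half of them are misclassified. ∎

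The next lemma measures how well a spike in an unknown direction hides a change of membership.

**Lemma B.1.** *Let $\mathbf Y=A\mathbf Q\Xi+\sigma\mathbf Z$, where $\mathbf Q$ is Haar on $O(T)$, $\mathbf Z$ is an independent standard Gaussian $T\times N$ matrix, and $\Xi$ is fixed. Suppose that row $t$ of $\Xi$ is $\pm\iota_i^\top$. Then for every unit vector $v$ and $x>0$,*
$$\mathrm{TV}(\mathbf Y,\ \mathbf Y+xv\iota_i^\top)\le\frac x2\left(\frac{\sqrt T}A+\frac{\|\Xi\|_F}{\sigma\sqrt T}\right).$$

*Proof.* Let $h$ be smooth with bounded derivatives and $|h|\le1$. Write a dot for the Frobenius inner product, and put $q=\mathbf Q\iota_t$ and $\mathbf K_m=v\iota_m^\top-\iota_mv^\top$.

The expectation $E[q_mh(\mathbf Y)]$ is unchanged when $\mathbf Q$ is replaced by $e^{\vartheta\mathbf K_m}\mathbf Q$. Differentiate at $\vartheta=0$ and sum over $m$. We have
$$\sum_m\iota_m^\top\mathbf K_mq=(1-T)v^\top q,\qquad \sum_mq_m\mathbf K_m\mathbf Q\Xi=\pm v\iota_i^\top-qv^\top\mathbf Q\Xi .$$
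It follows that
$$\pm E[\nabla h\cdot v\iota_i^\top]=\frac{T-1}AE[v^\top q\,h]+E[\nabla h\cdot qv^\top\mathbf Q\Xi].$$

The first term on the right is at most $\sqrt T/A$ in absolute value, because $E(v^\top q)^2=1/T$. By Gaussian integration by parts, the second equals $\sigma^{-1}E[h\,\mathbf Z\cdot qv^\top\mathbf Q\Xi]$. It is therefore bounded by
$$\sigma^{-1}(E\|v^\top\mathbf Q\Xi\|^2)^{1/2}=\frac{\|\Xi\|_F}{\sigma\sqrt T}.$$
Apply this to the translates of $h$ along $v\iota_i^\top$, integrate from $0$ to $x$, and take the supremum over $h$. ∎

**Proof of Theorem 3.2.** Let $\mathbf G$ have i.i.d. standard normal entries, and put the Haar prior on $\mathbf P_1=\mathbf Q$. Take $\mathrm{Sp}(A,p)$ innovations with
$$A=4Td,\qquad p=\frac{\mathcal R}{256NT}\le A^{-4}.$$
By rotation invariance of the Gaussian part, $\mathbf E$ has the form in Lemma B.1, with $\Xi=(\chi_{ti})$.

The number $n_0=\|\Xi\|_F^2$ of spikes is binomial with mean $\mathcal R/256\le d^{-2}/256$. The event
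$$\max\{1,\mathcal R/512\}\le n_0\le d^{-2}$$
has probability at least $c\min\{1,\mathcal R\}$. If the mean is at most one, use $P(n_0=1)$. Otherwise use the Paley–Zygmund and Markov inequalities.

Condition on such a value of $n_0$. Since $n_0=o(T)$ and $T\le N$, each spike has probability at least $1/(5K)$ of lying in a column of $\mathcal U$ and being alone in its row and column.

Let $i$ carry such a spike, and reveal $\mathbf F$, $\Xi$ and all other labels. Changing $g_i$ shifts column $i$ by a vector of length $d\sqrt T$. By Lemma B.1, the two conditional laws are at total variation distance at most
$$\tfrac12\left(\tfrac14+d\sqrt{n_0}/\sigma\right)\le\tfrac34.$$
So unit $i$ is misclassified with probability at least $1/8$.

The number of misclassified units of $\mathcal U$ that carry a spike is at most $n_0$, and has conditional mean at least $n_0/(40K)$. It is therefore at least $n_0/(80K)$ with conditional probability at least $1/(80K)$. ∎

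**Proof of Theorem 3.4.** Take $\beta_1=1$, $\beta_2=1+d$, groups whose sizes differ by at most one, $\mathbf P_1=\mathbf I$, and standard Gaussian $\mathbf G$. Let the innovations be $\mathrm{Sp}(A,A^{-4})$ with $A=4Td$.

Since $\mathbf 1\mathbf 1^\top/N\preceq\mathbf D^{-1}\preceq\mathbf I$, we have $\|\mathbf D^{-1/2}\mathbf B\|\ge\sqrt N$ and $\|\mathbf E\mathbf D^{-1/2}\|\le\|\mathbf E\|$. After a choice of sign, Wedin's inequality gives $\sup_\lambda\|\hat{\mathbf F}-\mathbf F\|=O_p(1)$.

The PPCA loading of unit $i$ is an increasing affine function of $v_i=\hat{\mathbf F}^\top x_i/T$. Uniformly in $i$ and $\lambda$,
$$v_i=b_i+4d\sum_t\hat f_t\chi_{ti}+O_p\big(\sqrt{\log N/T}\big),$$
and the remainder is $o_p(d)$. Only $o_p(N)$ units have spikes. A threshold making fewer than $N/4$ errors must therefore separate the two sets of spike-free units, and so lies below $1+d+o_p(d)$.

With probability tending to one, at least $c\Lambda$ units of group 1 have exactly one spike, which is positive and lies in a row with $f_t\ge1$. For each $\lambda$, all but $O_p(1)$ of these rows have $\hat f_t\ge1/2$.

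Let $n_t$ count the spikes in row $t$. Then $E\sum_tn_t^2\le\Lambda+\Lambda^2/T$, so $\max_tn_t=o_p(\Lambda)$. Deleting the exceptional rows thus leaves at least $c\Lambda/2$ units. These have $v_i\ge1+2d-o_p(d)$ and are misclassified. ∎

### C. Proof of Theorem 3.3(b)

Put $\delta=dT^{-1/a}$, and write $\tilde O(x)$ for a quantity bounded by $CL^Cx$. Assumption 4 gives
$$\max\{T^{-1/2},\ (Td)^{-1},\ T^{-3/2+2/a}d^{-2}\}\le\delta,\qquad \tilde O(\delta)=o(d).\tag{C.1}$$

A probe step is unchanged when all observations are multiplied by an invertible matrix. We multiply by $\mathbf P_1^{-1}$ and write $x_j=\mu_{g_j}+\epsilon_j$, where $\|\mu_k-\mu_l\|\asymp\sqrt Td$ for $k\neq l$. Define
$$\xi^0_{kl}=\sqrt T\frac{\mu_l-\mu_k}{\|\mu_l-\mu_k\|},\qquad \Gamma_i=\max_{k\ne l}\frac{|\epsilon_i^\top\xi^0_{kl}|}{\|\epsilon_i\|},$$
with $0/0=0$. By (A.1), $P(\Gamma_i>x\mid\epsilon_i)\le Ce^{-cx^2}$. Also, with probability tending to one,
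$$\|\xi^0_{kl}\|_\infty\le L,\qquad|\mathbf 1^\top\xi^0_{kl}|\le L\sqrt T,\qquad\|\xi^0_{kl}\|_4^4\le CT.\tag{C.2}$$

#### C.1. Large and small innovations

For a column $\epsilon$, let $D=\{t:|\epsilon_t|>T^{1/4+1/a}\}$. Write $\epsilon=\epsilon^\sharp+\epsilon^\flat$, where $\epsilon^\sharp$ is the restriction to $D$, and put
$$A=(\|\epsilon^\sharp\|^2+T)^{1/2}.$$
Given $\epsilon^\sharp$, the coordinates outside $D$ are i.i.d., with mean $O(T^{-3/4})$, second moment $1+O(T^{-1/2})$ and bounded fourth moment. Hence, for fixed $v$,
$$E[(v^\top\epsilon^\flat)^4\mid\epsilon^\sharp]\le C\|v\|^4.\tag{C.3}$$
Also $E\|\epsilon^\sharp\|^4\le CT$, so $P(A>x)\le CT/x^4$ for $x\ge2\sqrt T$.

Fix a bounded number of vectors $v$ with $\|v\|\le C\sqrt T$ and $\|v\|_\infty\le CL$. Call $\epsilon$ *regular* if, for each of them,
$$|D|\le a^2,\quad \|\epsilon^\flat\|^2=T+\tilde O(T^{1/2+2/a}),\quad v^\top\epsilon^\flat=\tilde O(\sqrt T),\quad \sum_tv_t^2(\epsilon^\flat_t)^2\le CT.$$
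A column is regular with probability $1-O(N^{-3})$. The first condition follows from $P(|D|>a^2)\le(MT^{-4/a})^{a^2}$, and the others from Bernstein's inequality, using $a\ge5$.

#### C.2. One probe step

**Lemma C.1.** *Let $|I|\asymp N$, let $\pi_k$ be the group proportions in $I$, and let $\rho$ be deterministic with $\sqrt{T/N}\le\rho\le L^2/(Td)$. Suppose that the estimates in Step 1 are independent of the innovations in $I$ given $\mathbf F$, and that with probability tending to one*
$$\|\hat\Sigma-\mathbf I\|+\max_k\|\hat\mu_k-\mu_k\|+\sqrt Td\max_k|\hat\pi_k-\pi_k|\le\rho.\tag{C.4}$$
*Then the probe step misclassifies $O_p\{d^{-2}+NL^8\rho^4/(Td^4)\}$ units of $I$.*

*Proof.* Condition on $\mathbf F$ and the estimates, and assume (C.2) and (C.4). Fix a target $i$ with $g_i=k$, and fix $l\ne k$. Put $\xi'=\hat\Sigma^{-1}\xi$ and $y'=\hat\Sigma^{-1}y$. Then
$$\|\xi'-\xi^0_{kl}\|\le C\rho\sqrt T=o(1),$$
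so $\xi'$ satisfies (C.2) up to constants. We define regularity using the vectors $\xi'$ and $(\mu_m-\bar\mu)/d$.

*(i) Sizes.* Let $j$ be regular and put $z=\mu_{g_j}-\bar\mu$. Then $\|z\|\le C\sqrt Td$ and $z^\top\epsilon_j=\tilde O(dA_j)$. Expanding $R_j^2=|\epsilon_j+z|^2$ gives $R_j\le CA_j$ and
$$R_j^2/A_j^2=1+\tilde O\big(\rho+T^{1/2+2/a}A_j^{-2}+dA_j^{-1}+Td^2A_j^{-2}\big).$$
By (C.1),
$$R_j/A_j=1+\tilde O(\delta)\qquad\text{if }A_j\ge Td/L^2.\tag{C.5}$$

*(ii) The target.* Call $i$ *admissible* if it is regular, $\Gamma_i\le L^{2/3}$, and $\rho A_i\le d\sqrt T/L^2$. The tail bounds for $A$ and $\Gamma_i$ show that there are $O_p\{1+NL^8\rho^4/(Td^4)\}$ inadmissible units. From now on, condition also on an admissible $\epsilon_i$.

We have $\|y'\|\le CA_i$ and
$$y'=\epsilon_i-\tfrac12(\mu_l-\mu_k)+\Delta,\qquad\|\Delta\|\le C\rho A_i\le Cd\sqrt T/L^2.$$
Let $y^\flat$ be $y'$ with the coordinates in $D_i$ set to zero. Regularity, (C.2) and the bound on $\Delta$ give
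$$\xi'^\top y^\flat\le-cTd,\qquad\sum_t(1+\xi_t'^2)\{1+(y^\flat_t)^2\}\le CT.\tag{C.6}$$
For the first inequality, the three parts of $y'$ contribute $\tilde O(\sqrt T)$, at most $-cTd$, and $O(Td/L^2)$. For the second, they contribute $O(T)$, $O(d^2\|\xi^0_{kl}\|_4^4)$ and $O(L^2\|\Delta\|^2)$ to $\sum_t\xi_t'^2(y_t^\flat)^2$, and $\|y^\flat\|^2\le CT$.

Similarly, $\langle\xi,y\rangle\le C(1+\Gamma_i)A_i-cTd$. Hence
$$\langle\xi,y\rangle\ge0\quad\Longrightarrow\quad Td/A_i\le C(1+\Gamma_i).\tag{C.7}$$

If $s>L$, then $A_i\le2Td/L$ by (C.5). In that case (C.7) and $\Gamma_i\le L^{2/3}$ give $W_{kl}<0$.

It remains to treat $s\le L$. Write $\tau=R_i\ge Td/L$. By (i), $A_i=\tau\{1+\tilde O(\delta)\}$. Each $z_m$ is within $2\rho$ of a convex combination of differences $\mu_m-\mu_{m'}$, so $u\le C(1+\Gamma_i+s)$. Therefore
$$\nu\le C(1+\Gamma_i+s)^2=\tilde O(1).\tag{C.8}$$

*(iii) Moments of one probe.* Let $j$ be uniform on $I\setminus\{i\}$, and drop the index $j$. Then $z=\mu_{g_j}-\bar\mu$ is independent of $\epsilon$. With $\hat\Omega=\sum_m\hat\pi_mz_mz_m^\top$, (C.4) gives
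$$\|Ez\|\le C\rho,\qquad\|Ezz^\top-\hat\Omega\|\le C\rho\sqrt Td.\tag{C.9}$$

Let $h^0$ be $h$ with $A$ in place of $R$. With $U=\xi'^\top\epsilon/A$ and $V=y'^\top\epsilon/A$,
$$h^0=\Big(U+\frac{\xi'^\top z}A\Big)\Big(V+\frac{y'^\top z}A\Big)-\frac{\xi'^\top\hat\Omega y'}{A^2}.$$
Let $\mathcal E=\{|D|\le a^2,\ D\cap D_i=\emptyset\}$. Write $E_*$ for expectation given $\mathcal E$ and a value $A\ge\tau/4$. We claim that
$$E_*(h^0)^2\le C\nu^2,\qquad E_*h^0\le-cd.\tag{C.10}$$

For the second moment, the definitions of $s$ and $u$ give $|h^0|\le C\nu(1+|U|)(1+|V|)$. By (C.3) and the Cauchy–Schwarz inequality, on $\mathcal E$,
$$E[(1+U^2)(1+V^2)\mid\epsilon^\sharp]\le C\Big(1+\sum_{t\in D}\xi_t'^2\Big)\Big(1+\sum_{t\in D}(y_t^\flat)^2\Big).$$
Given its size, $D$ is a uniform subset of the complement of $D_i$. Hence (C.6) yields $E_*(1+U^2)(1+V^2)\le C$, which proves the first claim.

For the mean, (C.9) now gives
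$$E_*h^0=E_*UV+O\{\rho(1+s)\}=E_*UV+\tilde O(\delta).$$
Write $\epsilon=\epsilon'+\epsilon''$, where $\epsilon''$ is the restriction to $D_i$. Under $E_*$, the two parts are independent. The entries of $\epsilon''$ have the truncated law of Section C.1, and the entries of $\epsilon'$ outside $D_i$ are exchangeable.

On those coordinates, $E_*\epsilon'\epsilon'^\top=v_1\mathbf I+v_2\mathbf 1\mathbf 1^\top$. We have $E_*\|\epsilon'\|^2=A^2\{1+o(1)\}$ and $E_*(\mathbf 1^\top\epsilon')^2\le CA^2$. It follows that
$$v_1=\{1+o(1)\}A^2/T,\qquad|v_2|\le CA^2/T^2.$$
Using $\sum_{t\notin D_i}\xi_t'=\tilde O(\sqrt T)$ and $\|y^\flat\|_1\le CT$, we obtain
$$A^{-2}E_*[(\xi'^\top\epsilon')(y'^\top\epsilon')]=\{1+o(1)\}\,\xi'^\top y^\flat/T+\tilde O(T^{-1/2}).$$
The remaining terms of $E_*UV$ are
$$A^{-1}E_*[(\xi'^\top\epsilon'')V]=\tilde O(1/A),\qquad A^{-2}E_*[\xi'^\top\epsilon']\,E_*[y'^\top\epsilon'']=O(T^{-3/4}).$$
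The first follows from the Cauchy–Schwarz inequality, and the second from the bound on the truncated mean. All these remainders are $\tilde O(\delta)=o(d)$, so (C.6) proves the second claim.

*(iv) An exponential bound.* Put
$$\omega^0=\min\{1,A/\tau\}^{3L}\mathbb 1\{A\ge\tau/4\},\qquad p=E\omega^0,\qquad\Pi(x)=P(A\ge x).$$
Then $p\ge\Pi(A_i)/2$. Suppose for now that $\Pi(A_i)\ge1/N$. By exchangeability, $E[\omega^0\mathbb 1_{\mathcal E^c}]\le Cp/T$.

Let $\gamma=\theta d/\nu^2$, $\phi=\omega\psi(\gamma h)$ and $\phi^0=\omega^0\psi(\gamma h^0)$. For a regular probe with $A\ge\tau/4$, (C.5) gives $\phi=\phi^0\{1+\tilde O(\delta)\}$. For a regular probe with $A<\tau/4$, part (i) gives $R\le\tau/3$, so $|\phi|\le N^{-3}$. Irregular probes have probability $O(N^{-3})$, and $|\phi|,|\phi^0|\le1$ always.

Now use $\psi(x)\le x+x^2$, $|\psi(x)|\le|x|$, and $e^\phi\le1+\phi+\phi^2$. With (C.10), they give
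$$Ee^\phi\le1-c\gamma pd+C\gamma^2p\nu^2+\tilde O(pd\delta+p/T).$$
By (C.1) and (C.8), the last term is $o(pd^2/\nu^2)$. For a sufficiently small constant $\theta$, we conclude that $Ee^\phi\le1-cpd^2/\nu^2$.

The probes are independent, and $Ee^\phi$ is the average of their moment generating functions. With $x_0=Nd^2\Pi(A_i)$, Markov's inequality gives
$$P(W_{kl}\ge0)\le\exp\{s\,\mathrm{sgn}\langle\xi,y\rangle-cx_0/\nu^2\}.$$

*(v) Counting.* We use $e^{-cx_0/\nu^2}\le C\nu^4/x_0^2$ together with (C.8). If $\langle\xi,y\rangle<0$, the factor $e^{-s}$ absorbs all powers of $s$. Otherwise, $s\le C(1+\Gamma_i)$ by (C.7). In both cases,
$$P(W_{kl}\ge0)\le Ce^{C\Gamma_i}\min\{1,x_0^{-2}\}.$$
This bound is trivial when $\Pi(A_i)<1/N$, so it holds for every admissible target.

Its right side depends only on $\mathbf F$ and $\epsilon_i$. We have $E[e^{C\Gamma_i}\mid\epsilon_i]\le C$ and $P\{\Pi(A_i)\le v\}\le v$. Its unconditional expectation is therefore at most $C/(Nd^2)$. Summing over $i$ and $l$, and adding the inadmissible units, proves the lemma. ∎

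#### C.3. Iteration

Put $\eta_0=T^{-3}d^{-4}$. The condition $N\ge T^3d^2$ says that $1/(Nd^2)\le\eta_0$. The group proportions in the random folds differ by $O_p(N^{-1/2})$. By Theorem 3.3(a), the starting fold has $O_p(N\eta_0)$ errors.

Suppose that a fold of size $n\asymp N$ has $O_p(N\eta)$ errors, where $1/(Nd^2)\le\eta\le\eta_0$. We verify (C.4) with $\rho=L^2d\sqrt{T\eta}$, which lies in the range required by Lemma C.1.

Let $\mathbf S_n$ be the fold's innovation matrix, so that $\|\mathbf S_n\|=O_p(\sqrt N)$. Comparing the estimated and true group indicators gives
$$\|\hat\mu_k-\mu_k\|=O_p\big(\sqrt{T/N}+\sqrt\eta+\sqrt Td\,\eta\big)=O_p(d\sqrt{T\eta}).$$
The three terms come from the true group's mean innovation, the innovations of misclassified units, and their centres. Also $|\hat\pi_k-\pi_k|=O_p(\eta+N^{-1/2})=O_p(\sqrt\eta)$.

The matrix of within-group residuals differs from $\mathbf S_n$ by $O_p(d\sqrt{NT\eta})$ in Frobenius norm. Hence
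$$\|\hat\Sigma-\mathbf S_n\mathbf S_n^\top/n\|=O_p(d\sqrt{T\eta}).$$

For independent centred symmetric $T\times T$ matrices $Z_j$, Theorem I of Tropp (2016) states that
$$E\Big\|\sum_jZ_j\Big\|\le C\sqrt{\log T}\,\Big\|\sum_jEZ_j^2\Big\|^{1/2}+C\log T\,\big(E\max_j\|Z_j\|^2\big)^{1/2}.$$
Take $Z_j=\epsilon_j\epsilon_j^\top-\mathbf I$. Then $\|EZ_j^2\|\le T+M$ and $E\max_j\|Z_j\|^2\le C(T^2+NT)$. Therefore
$$\|\mathbf S_n\mathbf S_n^\top/n-\mathbf I\|=O_p(L\sqrt{T/N}),$$
and (C.4) holds with probability tending to one.

The next fold has not been used in the chain, so Lemma C.1 applies. It leaves $O_p(d^{-2}+NL^{16}T\eta^2)$ errors. For large $T$,
$$L^{16}T\eta\le L^{16}(Td^2)^{-2}\le T^{-1/a}.$$
Each step thus replaces $\eta$ by $\max\{1/(Nd^2),T^{-1/a}\eta\}$. Since $T^{-a}\le1/N$, the last fold has $O_p(d^{-2})$ errors after $a^2$ steps.

There are boundedly many folds. In the original coordinates, their final group means are within $o_p(1)$ of the vectors $\mathbf F\beta_k$, which are at least $\sqrt Td$ apart. The group names are therefore matched correctly with probability tending to one, and $\mathrm{Err}(\hat g^{\rm probe})=O_p(d^{-2})$. ∎

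## References

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* 296.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Bai, J., Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

Chatterjee, S., Meckes, E. (2008). Multivariate normal approximation using exchangeable pairs. *ALEA* 4.

Chaudhuri, K., Rao, S. (2008). Beyond Gaussians: spectral methods for learning mixtures of heavy-tailed product distributions. *COLT*.

Chen, B., Han, Y., Ji, T., Xu, K. (2026). Estimation and inference for matrix factor models with unknown loading groups. arXiv:2612.15700.

Dasgupta, A., Hopcroft, J., Kleinberg, J., Sandler, M. (2005). On learning mixtures of heavy-tailed distributions. *FOCS*.

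Davis, R., Resnick, S. (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. *Ann. Probab.* 13.

Diakonikolas, I., Kane, D., Lee, J., Pittas, T. (2023). Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769.

Dreveton, M., Gözeten, A., Grossglauser, M., Thiran, P. (2024). Universal lower bounds and optimal rates: achieving minimax clustering error in sub-exponential mixture models. arXiv:2402.15432.

He, Y., Liu, D., Pan, G., Wang, Y. (2024). Penalized principal component analysis for large-dimension factor model with group pursuit. arXiv:2407.19378.

He, Y., Ma, X., Wang, X., Wang, Y. (2024). Large-dimensional robust factor analysis with group structure. arXiv:2405.07138.

Hutchinson, M. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.* 18.

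Inaba, M., Katoh, N., Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*.

Jana, S., Fan, J., Kulkarni, S. (2024). A provable initialization and robust clustering method for general mixture models. arXiv:2401.05574.

Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.

Tropp, J. (2016). The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*.

Tu and Wang (2023). Cited as described in He, Liu, Pan and Wang (2024).

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.

Zhu, X., Hunter, D. (2015). Clustering via finite nonparametric ICA mixture models. arXiv:1510.08178.
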